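# Statistical Inference from Informative Ties: How Many Unobserved Ranking Classes Can a Nominated Sample Resolve?

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial nomination sampling, only the unit judged smallest in each set of size $m$ is measured, and ties are allowed. The estimators of the cumulative distribution function (CDF) proposed for this design assume perfect ranking and treat the number of ties as unrelated to the values. This paper removes both assumptions for rankers who order units by an unobserved score and tie units with equal scores. No model links the score to the variable of interest. The only change to the design is that the sizes of all tied groups are recorded.

If the score takes $K\le m-1$ values, called classes, then any single judgment rank determines the CDF. An explicit root-$n$ estimator is obtained, together with a finite sample confidence band whose coverage holds for every score distribution.

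For minima and $m\ge4$, an exact threshold is found for almost all class probabilities and linearly independent class distributions. The CDF is identified among rankers with at most $K$ classes if $K\le2^{m-1}-1$. It is not identified for larger $K$ if the class distributions also have bounded density ratios. With the original record of ties, this failure already occurs at $K=m+1$.

Finally, for $K\le m-1$, the estimator is asymptotically as efficient as if the scores were observed, in a limit where the tail and the lower classes become rare at the same rate.

## 1 Introduction

In prevalence studies, the quantity of interest often lies in one tail of a distribution, and exact measurement is expensive. A physician who cannot afford many bone density scans can still compare a few patients and refer the one who seems most at risk. This is nomination sampling (NS), introduced by Willemain (1980) and used for CDF estimation by Boyles and Samaniego (1986). It is an extreme case of ranked set sampling (RSS; McIntyre, 1952).

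The weakness of NS is that the correction for selection depends on the quality of ranking. If the nominees have CDF $G$, then the population CDF $F$ equals $G$ under random ranking and $1-(1-G)^{1/m}$ under perfect ranking. Without ties, the data cannot distinguish these cases.

The RSS literature offers three main responses. One may measure every rank, in which case the estimator of Stokes and Sager (1988) remains unbiased under ranking errors (Presnell and Bohn, 1999). One may assume perfect ranking (Kvam and Samaniego, 1994; Dümbgen and Zamanzade, 2020). Or one may model the errors, through a noise distribution (Dell and Clutter, 1972) or a matrix of misranking probabilities (Bohn and Wolfe, 1994).

Ties were incorporated into RSS by Ozturk (2011), Frey (2012), and Zamanzade and Wang (2018). Akbari Ghamsari, Zamanzade and Asadi (2021) proposed partial nomination sampling (PNS), which records how many units are tied for the lowest rank and discards all other ties. They applied it to osteoporosis, ranking by body mass index category or by age decade. For a prevalence of $0.061$, their estimators had biases of about $-0.01$ to $-0.02$, which did not decrease with the sample size. They named the dependence on perfect ranking and on large samples as problems for future work.

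This paper shows that the discarded ties can replace a model for ranking errors. The ranker is assumed to act on an unobserved score. When the score has $K$ classes, the unknowns are the class probabilities and $K$ distribution functions, with no structural relation among them. The main findings are as follows.

- If $K\le m-1$, one judgment rank determines $F$ in a Lipschitz manner, even against competitors with continuous scores (Theorem 1).
- For minima and $m\ge4$, the largest $K$ at which identification holds for almost all class probabilities and all linearly independent class distributions is exactly $2^{m-1}-1$ (Theorem 2). Here the competitors have at most $K$ classes. The corresponding number for the original record is $m-1$ or $m$ (Theorem 5). At $m=5$, the discarded ties therefore raise it from at most 5 to 15.

Several ingredients are borrowed. The laws of tie patterns are composition structures in the sense of Gnedin (1997). They are expressed by quasisymmetric polynomials, whose algebra and geometry are studied by Diehl et al. (2020) and Bellingeri and Penaguiao (2023). Solving for weights through a proxy of a latent variable is the idea of Miao et al. (2018). Recovering parameters from an observed linear span is the idea of subspace methods (Schmidt, 1986), and generic identification of latent class models is treated by Allman et al. (2009). To our knowledge, the results below do not appear in these works or in the RSS literature.

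Section 2 describes the design. Identification is studied in Section 3 and estimation in Section 4. Section 5 gives comparisons with the original PNS design and with simple random sampling (SRS). Section 6 concludes.

## 2 Sampling design set up

Each unit has a value $Y$ with CDF $F$ and an unobserved real score $X$. A *ranker* is any joint distribution of $(X,Y)$. Fix $m\ge2$ and a rank $j\in\{1,\ldots,m\}$. The following steps are repeated independently $n$ times.

1. Draw $m$ independent units and order them by score. Units with equal scores form a tied block.
2. Record the *pattern* $A=(\alpha_1,\ldots,\alpha_b)$ of block sizes, from lowest to highest.
3. Break ties at random and measure the value $Y_{[j]}$ of the unit in position $j$.

The case $j=1$ is called MinPNS, and maxima are handled by symmetry. For example, the ranking $u_1<u_2<u_3\,\&\,u_4<u_5$ has pattern $(1,1,2,1)$. The original design keeps only $R=\alpha_1$.

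A pattern is a composition of $m$, so there are $D=2^{m-1}$ patterns. For any composition $\alpha$, write $|\alpha|=\sum_s\alpha_s$ and $c_\alpha=|\alpha|!/\prod_s\alpha_s!$, and let
$$
M_\alpha(x_1,\ldots,x_l)=\sum_{i_1<\cdots<i_b}x_{i_1}^{\alpha_1}\cdots x_{i_b}^{\alpha_b},\qquad M_\emptyset=1 .
$$
The law of one observation is described by the vectors $Q(t)\in\mathbb R^D$, $t\le\infty$, where
$$
Q_\alpha(t)=\mathbb P(A=\alpha,\ Y_{[j]}\le t)/c_\alpha .
$$
Put $\|Q\|=\max_\alpha\sup_tc_\alpha|Q_\alpha(t)|$, and let $Q_n$ be the empirical version of $Q$.

A ranker has *$K$ classes* if its score takes $K$ values, labelled $1<\cdots<K$, with probabilities $p_k>0$. If $F_k$ is the CDF of $Y$ in class $k$, then $F=\sum_kp_kF_k$. The probability of pattern $\alpha$ with blocks in classes $i_1<\cdots<i_b$ is $c_\alpha\prod_sp_{i_s}^{\alpha_s}$. Hence $Q_\alpha(\infty)=M_\alpha(p)$ and
$$
Q(t)=\sum_{k=1}^KF_k(t)\,v_k(p), \tag{1}
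$$
where $v_{k,\alpha}(p)$ is the sum of those terms of $M_\alpha(p)$ in which the block covering position $j$ has class $k$. For MinPNS,
$$
v_{k,\alpha}(p)=p_k^{\alpha_1}M_{(\alpha_2,\ldots,\alpha_b)}(p_{k+1},\ldots,p_K). \tag{2}
$$

If a vector of weights $w\in\mathbb R^D$ solves
$$
w\cdot v_k(p)=p_k,\qquad k=1,\ldots,K, \tag{3}
$$
then $F=w\cdot Q$. It is convenient to work with $x=p/p_K$. The $v_k$ are homogeneous of degree $m$. Thus, if $w(x)$ solves (3) with $x$ in place of $p$, then $w(x)\cdot Q(t)=p_K^{m-1}F(t)$, and
$$
F(t)=\frac{w(x)\cdot Q(t)}{w(x)\cdot Q(\infty)}. \tag{4}
$$
Two questions remain: whether weights exist, and whether the data determine $x$.

## 3 CDF identification using ties

### 3.1 Fewer classes than units in a set

A ranker has at most $m-1$ classes exactly when a set contains a tie with probability one. In this case no further condition is needed.

**Theorem 1.** *Let $m\ge2$, $1\le j\le m$ and $p_*>0$. There is a constant $C=C(m,p_*)$ with the following property. Suppose that $(F,Q)$ comes from a ranker with at most $m-1$ classes, each of probability at least $p_*$, and that $(F',Q')$ comes from an arbitrary ranker. Then*
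$$
\|F-F'\|_\infty\le C\,\|Q-Q'\| .
$$

*Proof.* Let $K\le m-1$ be the number of classes of the first ranker.

*Step 1: the class probabilities.* Let $\beta^k$ be the pattern with $K$ blocks in which block $k$ has size $m-K+1$ and the others have size one. Then $Q_{\beta^k}(\infty)=p_1\cdots p_K\,p_k^{m-K}$, so
$$
x_k=\{Q_{\beta^k}(\infty)/Q_{\beta^K}(\infty)\}^{1/(m-K)}. \tag{5}
$$

*Step 2: the weights.* Put $\ell_k=\min(k-1,j-1)$ and $r_k=\min(K-k,m-j)$. Choose a pattern $\gamma^k$ in which the block covering position $j$ has $\ell_k$ blocks below it and $r_k$ above it. Such a pattern exists, since these other blocks can be singletons. Then $v_{l,\gamma^k}(x)>0$ exactly when $\ell_k+1\le l\le K-r_k$.

This range contains $k$. It lies in $[k,j]$ if $k\le j$, and it equals $[j,k]$ if $k>j$. List the classes $k\le j$ in decreasing order, followed by the classes $k>j$ in increasing order. In this order the matrix $(v_{l,\gamma^k}(x))$ is triangular with positive diagonal. So there is a unique solution $w(x)$ supported on $\gamma^1,\ldots,\gamma^K$, and it is smooth in $x$.

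By (4) and (5), every $K$-class ranker therefore satisfies $F(t)=\Psi(Q(t),Q(\infty))$ for one fixed function $\Psi$. This function is smooth on a neighbourhood of the compact set of arguments obtained from $p_k\ge p_*$ and $F_k(t)\in[0,1]$.

*Step 3: arbitrary competitors.* Put $\delta=\|Q-Q'\|$. Since $\|F-F'\|_\infty\le1$, we may assume that $\delta$ is below a positive constant depending only on $(m,p_*)$. Probabilities of events determined by $A$ differ between the two rankers by at most $D\delta$.

Let $N_l$ be the number of distinct scores among the first $l$ units drawn. The first ranker has $\mathbb P(N_m=K)\ge p_*^m$ and $\mathbb P(N_m>K)=0$. For small $\delta$, a union bound over $K$-subsets of the units gives
$$
\mathbb P'(N_K=K)\ge2^{-m}\mathbb P'(N_m\ge K)\ge2^{-m-1}p_*^m .
$$
Since $K+1\le m$, we also have $\mathbb P'(N_{K+1}=K+1)\le D\delta$.

Given $K$ distinct scores, the conditional probability that the next score is new is the mass outside those scores. Hence there is a set $T$ of $K$ scores with
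$$
\eta=\mathbb P'(X\notin T)\le2^{m+1}p_*^{-m}D\delta .
$$
Condition the competitor on $X\in T$, and denote the result by $(F'',Q'')$. Then $\|F'-F''\|_\infty\le\eta$ and $\|Q'-Q''\|\le m\eta$. Therefore $\|Q-Q''\|=O(\delta)$.

For small $\delta$ we have $Q''_{\beta^K}(\infty)>0$, so the conditioned ranker has exactly $K$ classes. Thus $F''(t)=\Psi(Q''(t),Q''(\infty))$. Smoothness of $\Psi$ gives $\|F-F''\|_\infty=O(\delta)$, and the triangle inequality completes the proof. ∎

The theorem covers minima, maxima, medians and every other single rank. For example, it applies to a ranker who uses the four body mass index categories in sets of size five.

### 3.2 The exact number of classes

In this subsection $j=1$. "Almost every $p$" refers to Lebesgue measure on the simplex. The class distributions are said to *overlap* if $dF_k\ge\kappa\,dF_l$ for some $\kappa>0$ and all $k,l$.

We use two standard facts.

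- Images and first-order definable subsets of semialgebraic sets are semialgebraic. If every nonempty fibre of a semialgebraic map has dimension $d$, then the dimension of its domain is that of its image plus $d$ (van den Dries, 1998, Chapters 2 and 4).
- A projection of a complex constructible set is constructible (Chevalley's theorem). A constructible subset of a complex vector space is either dense in the Euclidean topology or contained in the zero set of a nonzero polynomial.

The first lemma shows that each additional class contributes a new direction, until all $D$ directions are used.

**Lemma 1.** *For almost every $p$, the vectors $v_1(p),\ldots,v_K(p)$ are linearly independent if $K\le D$. If $K\le D-1$, they remain independent after the coordinate $(m-1,1)$ is deleted.*

*Proof.* It suffices to show that a suitable minor is not identically zero. Replace $v_k$ by
$$
z_k=\sum_{l\ge k}v_l=(M_\alpha(x_k,\ldots,x_K))_\alpha .
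$$
Deleting the last part gives a bijection $\alpha\mapsto\beta$ from the patterns onto the compositions with $|\beta|\le m-1$, including the empty one. At $x=(\varepsilon b_{K-1},\ldots,\varepsilon b_1,1)$,
$$
z_{K-l,\alpha}=\varepsilon^{|\beta|}M_\beta(b_l,\ldots,b_1)+\varepsilon^mM_\alpha(b_l,\ldots,b_1).
$$
Divide coordinate $\alpha$ by $\varepsilon^{|\beta|}$ and let $\varepsilon\to0$. It is then enough to show that the vectors
$$
y_l=(M_\beta(b_l,\ldots,b_1))_{\beta\in\mathcal B},\qquad 0\le l<|\mathcal B|,
$$
are independent over the field $\mathbb R(b_1,b_2,\ldots)$. For the first claim, $\mathcal B$ contains all $\beta$ with $|\beta|\le m-1$. For the second, $\beta=(m-1)$ is omitted.

Both choices of $\mathcal B$ are closed under deleting the last part. Appending a variable $b$ on the right therefore acts on $(M_\beta)_{\beta\in\mathcal B}$ by a triangular matrix $L(b)$ with unit diagonal, because
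$$
M_{(\gamma,r)}(\ldots,b)=M_{(\gamma,r)}(\ldots)+b^rM_\gamma(\ldots).
$$
Replacing every $b_i$ by $b_{i+1}$ and then applying $L(b_1)$ sends $y_l$ to $y_{l+1}$.

Suppose that $y_r$ lies in the span of $y_0,\ldots,y_{r-1}$ for some $1\le r<|\mathcal B|$. Repeating the operation just described shows that every $y_l$ lies in that span. So some nonzero vector $e$, with entries polynomial in $b_1,\ldots,b_{r-1}$, is orthogonal to every $y_l$. Fix real values of these variables at which $e\ne0$. Then, for all $l$ and all $b_r,\ldots,b_l$,
$$
e^\top L(b_1)\cdots L(b_{r-1})\,(M_\beta(b_l,\ldots,b_r))_{\beta\in\mathcal B}=0 .
$$
For large $l$, the polynomials $M_\beta$ are nonzero and have disjoint sets of monomials. Since the matrices $L(b_i)$ are invertible, this forces $e=0$, a contradiction. ∎

The next lemma is the main step. It shows that one normal vector of the span of the $v_k$, together with the probability that the whole set is tied, determines the class probabilities. That probability is
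$$
\tau(x)=\sum_kx_k^m\Big/\Big(\sum_kx_k\Big)^m .
$$

**Lemma 2.** *Let $m\ge3$ and $2\le K\le D-1$. For almost every positive $x=(x_1,\ldots,x_{K-1},1)$, there is a vector $u\in\mathbb R^D$ such that:*

*(i) $u\cdot v_k(x)=0$ for all $k$;*

*(ii) if $x'=(x'_1,\ldots,x'_{K-1},1)$ is positive, $u\cdot v_k(x')=0$ for all $k$, and $\tau(x')=\tau(x)$, then $x'=x$;*

*(iii) with $u$ held fixed, the matrix $(\partial\{u\cdot v_k(x)\}/\partial x_l)_{k,l<K}$ is nonsingular.*

*Proof.* Let $H=\{u\in\mathbb C^D:u_{(m)}=0\}$, so that $u\in H$ is equivalent to $u\cdot v_K=0$. Put $s_k=x_k+\cdots+x_K$. For $u\in H$ and $k<K$, formula (2) gives $u\cdot v_k(x)=x_kq_k(x)$, where
$$
q_k(x)=\sum_{r=1}^{m-1}x_k^{r-1}\sum_{|\gamma|=m-r}u_{(r,\gamma)}M_\gamma(x_{k+1},\ldots,x_K).
$$
Call a complex $x$ with $x_K=1$ a *solution* for $u$ if all the $q_k$ vanish and no $s_k$ does.

The coefficient of $x_k^{m-2}$ in $q_k$ is $u_{(m-1,1)}s_{k+1}$. Solving successively for $x_{K-1},\ldots,x_1$ shows that every $u$ in
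$$
H^*=\{u\in H:u_{(m-1,1)}\ne0\}
$$
has at most $N=(m-2)^{K-1}$ solutions. Call $u\in H^*$ *good* if its solutions have distinct values of $\tau$ and each satisfies $\partial q_k/\partial x_k\ne0$ for all $k<K$.

*Step 1: one good vector.* For $a>0$, define
$$
f_a(z)=\frac{a^m+z}{(1+a)^m}.
$$
The interval $f_a([0,1])$ is a compact subset of $(0,1)$, and it approaches $1$ as $a\to\infty$. So we can choose $a_1,\ldots,a_{m-2}$ for which these intervals are disjoint.

Write $\prod_i(z-a_i)=\sum_{r=1}^{m-1}d_rz^{r-1}$, and define $u^0\in H^*$ by $u^0_{(r,\gamma)}=d_rc_\gamma$. The multinomial theorem gives
$$
q_k(x)=s_{k+1}\prod_{i=1}^{m-2}(x_k-a_is_{k+1}).
$$
Thus $u^0$ has exactly $N$ solutions, given by $x_k=a_{i_k}s_{k+1}$, and all the roots are simple. For such a solution,
$$
\tau(x)=f_{a_{i_1}}\circ\cdots\circ f_{a_{i_{K-1}}}(1).
$$
These maps are injective with disjoint ranges, so $\tau(x)$ determines $i_1$, then $i_2$, and so on. Hence $u^0$ is good.

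*Step 2: almost every vector is good.* The Jacobian of $(q_k)$ is triangular, and it is nonsingular at each solution for $u^0$. By the implicit function theorem, every $u$ near $u^0$ has $N$ nearby solutions, which by the upper bound are all its solutions. So a neighbourhood of $u^0$ in $H$ consists of good vectors.

The vectors of $H^*$ that are not good form a constructible set, by Chevalley's theorem. This set is not dense, so it lies in the zero set of a nonzero polynomial $g$ on $H$. The real zeros of $g$ have dimension at most $D-2$.

*Step 3: almost every $x$ has a good normal vector.* Let $E_x$ be the set of real $u\in H^*$ satisfying (i). For $x$ in the set of full measure given by Lemma 1, $E_x$ is a nonempty open subset of a linear space of dimension $D-K$. Let $\mathcal N$ be the semialgebraic set of such $x$ for which $g$ vanishes on $E_x$.

If $\mathcal N$ is nonempty, then $\{(x,u):x\in\mathcal N,\ u\in E_x\}$ has dimension $\dim\mathcal N+D-K$. Its projection to $u$ has finite fibres and takes values in the real zeros of $g$. Therefore
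$$
\dim\mathcal N+D-K\le D-2 .
$$
So $\dim\mathcal N\le K-2$, and $\mathcal N$ is null. For the remaining $x$, the set $E_x$ contains a good vector, and this vector satisfies (i)–(iii). ∎

The last lemma gives the obstruction to identification.

**Lemma 3.** *Let $W$ be a subspace of $\mathbb R^D$ of dimension $d$.*

*(a) For each $w$, equation (3) has finitely many solutions $p\in(0,\infty)^K$. If $K>d$, then for almost every $p$ no $w\in W$ solves (3).*

*(b) Suppose that no $w\in W$ solves (3), and that the $F_k$ overlap and are not all equal. Then uncountably many $K$-class rankers, with distinct CDFs, have the same functions $w\cdot Q$, $w\in W$, as the given ranker.*

*Proof.* (a) The last equation reads $w_{(m)}p_K^{m-1}=1$, which determines $p_K$ and forces $w_{(m)}\ne0$. After division by $p_k$, equation $k$ has degree $m-1$ in $p_k$, with leading coefficient $w_{(m)}$. Its other coefficients involve only $p_{k+1},\ldots,p_K$. This proves finiteness.

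The positive vectors $p$ admitting a solution in $W$ therefore form a set of dimension at most $d$. By homogeneity this set is a cone. If $d<K$, it meets the simplex in a null set.

(b) The vector $p$ is outside the range of $w\mapsto(w\cdot v_k)_k$ on $W$. Hence there is $e\in\mathbb R^K$ with $\sum_ke_kv_k\perp W$ and $\sum_ke_kp_k\ne0$. Choose $F_a\ne F_b$, and replace each $F_k$ by $F_k+\varepsilon e_k(F_a-F_b)$. By overlap, these are CDFs for small $|\varepsilon|$. The functions $w\cdot Q$ are unchanged, while $F$ changes by $\varepsilon(\sum_ke_kp_k)(F_a-F_b)$. ∎

We can now state the main result.

**Theorem 2.** *Consider MinPNS with $m\ge4$, and fix $K$. For almost every $p$, the following hold for all linearly independent $F_1,\ldots,F_K$.*

*(a) If $K\le2^{m-1}-1$, every ranker with at most $K$ classes and the same $Q$ has the same $p$, the same $F_1,\ldots,F_K$, and hence the same $F$.*

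*(b) If $K\ge2^{m-1}$ and the $F_k$ overlap, there are uncountably many $K$-class rankers with the same $Q$ and distinct population CDFs.*

*Proof.* (a) The case $K=1$ is immediate. Otherwise take $p$ outside the exceptional sets of Lemmas 1 and 2. Since the $F_k$ are linearly independent, (1) shows that the vectors $Q(t)$ span $V=\operatorname{span}\{v_k(p)\}$, which has dimension $K$.

For a competitor $p'$, the space $V$ is contained in $\operatorname{span}\{v_k(p')\}$. So the competitor has exactly $K$ classes, and the two spans coincide. The vector $u$ of Lemma 2 is then orthogonal to every $v_k(x')$. Moreover $\tau(x')=Q_{(m)}(\infty)=\tau(x)$. Hence $p'=p$, and (1) determines the $F_k$.

(b) For $K>D$, apply Lemma 3 with $W=\mathbb R^D$. Now let $K=D$, and let $X_1,\ldots,X_m$ be the scores in the order drawn.

By exchangeability, $\mathbb P(X_1=X_2)$ and $\mathbb P(X_1=X_2,\,X_3=X_4)$ are fixed linear functions of $Q(\infty)$. By independence, the second is the square of the first. The first is not constant on the hyperplane $\sum_\alpha c_\alpha z_\alpha=1$, so this is a nontrivial quadratic relation there. The map $p\mapsto Q(\infty)$ therefore has rank at most $D-2$ on a simplex of dimension $D-1$.

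At almost every $p$ this polynomial map has its maximal rank. The constant rank theorem then gives a nonconstant curve through $p$ on which $Q(\infty)$ is fixed. By Lemma 1 we may also assume that $v_1(p'),\ldots,v_D(p')$ form a basis for all $p'$ near $p$. For such $p'$ on the curve, define
$$
v_l(p)=\sum_kT_{kl}\,v_k(p'),\qquad F'_k=\sum_lT_{kl}F_l .
$$
Since $\sum_lv_l(p)=\sum_kv_k(p')$, the rows of $T$ sum to one. Also, $T$ tends to the identity as $p'\to p$. By overlap, the $F'_k$ are therefore CDFs for $p'$ near $p$, and they give the same $Q$.

The new population CDF is $w'\cdot Q$, where $w'$ is the unique solution of (3) at $p'$. The vectors $Q(t)$ span $\mathbb R^D$, so distinct $w'$ give distinct CDFs. By Lemma 3(a), each $w'$ arises from only finitely many $p'$. This completes the proof. ∎

Linear independence holds, for example, when the classes are disjoint intervals of $Y$. It requires $Y$ to take at least $K$ values. Theorem 1 has no such requirement and also covers binary outcomes.

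## 4 CDF estimation using ties

### 4.1 Moment-based approach

Equation (4) suggests the estimator
$$
\hat F(t)=\frac{w(\hat x)\cdot Q_n(t)}{w(\hat x)\cdot Q_n(\infty)},
$$
which is set to zero when undefined. It is used in two settings.

**Setting I.** Here $K\le m-1$ is unknown and $j$ is arbitrary. Estimate $K$ by the largest observed number of blocks, and obtain $\hat x$ by using $Q_n$ in (5). Take $w$ from the proof of Theorem 1. For MinPNS, choose $\gamma^k=(1^{K-k},m-K+k)$, where $1^i$ denotes $i$ singletons.

**Setting II.** Here the assumptions of Theorem 2(a) hold, with $p$ outside the exceptional sets of Lemmas 1 and 2. The number $K$ is known, and points $t_1<\cdots<t_J=\infty$ are given for which $(F_k(t_i))$ has rank $K$. Obtain $\hat p$, and hence $\hat x$, by minimizing
$$
\sum_{i=1}^J\Big|Q_n(t_i)-\sum_k\theta_{ki}v_k(p)\Big|^2
$$
over the closed simplex and $\theta_{ki}\in[-1,2]$, with $\theta_{kJ}=1$. Take $w(x)$ to be the solution of least Euclidean norm.

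**Theorem 3.** *In either setting, each $\log\hat x_l$ is asymptotically linear with an influence function $\varphi_l$. The process $\sqrt n(\hat F-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a mean zero Gaussian process with covariance $\mathbb E(\psi_s\psi_t)$, where*
$$
\psi_t=p_K^{1-m}\Big[\frac{w_A}{c_A}\{\mathbb I(Y_{[j]}\le t)-F(t)\}+\sum_{l<K}\varphi_l\;x_l\frac{\partial w}{\partial x_l}\cdot\{Q(t)-F(t)Q(\infty)\}\Big]. \tag{6}
$$
*The bootstrap that resamples the pairs $(A,Y_{[j]})$ is consistent for this limit. In Setting I,*
$$
\varphi_l=\frac1{m-K}\left\{\frac{\mathbb I(A=\beta^l)}{\mathbb P(A=\beta^l)}-\frac{\mathbb I(A=\beta^K)}{\mathbb P(A=\beta^K)}\right\}. \tag{7}
$$

*Proof.* We first show that, with probability tending to one, $\hat x$ is a smooth function of finitely many values of $Q_n$.

In Setting I, the estimate of $K$ is correct with probability tending to one. The claim and (7) then follow from (5).

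In Setting II, consider the map $(p,\theta)\mapsto(\sum_k\theta_{ki}v_k(p))_i$. The proof of Theorem 2(a) uses only the span of the observed vectors and $Q(\infty)$. It therefore shows that the true parameter is the only preimage of $(Q(t_i))_i$ in the compact parameter set. This parameter is an interior point.

The differential of the map is injective there. Indeed, suppose that
$$
\sum_k(\dot\theta_{ki}v_k+\theta_{ki}\dot v_k)=0\quad\text{for all }i .
$$
Multiply by the vector $u$ of Lemma 2. Since $\theta$ has rank $K$, we get $u\cdot\dot v_k=0$ for all $k$. By homogeneity and parts (i) and (iii) of that lemma, $\dot x=0$. Thus $\dot p=0$, and Lemma 1 gives $\dot\theta=0$.

By compactness, the minimizer is near the true parameter when the data vector is near its expectation. The implicit function theorem, applied to the normal equations, now shows that it is a smooth function of that vector.

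In both settings $w$ is smooth near the true $x$, so $\hat F$ is a Hadamard differentiable function of $Q_n$. The functions $\mathbb I(A=\alpha,Y_{[j]}\le t)$ form a Donsker class. The limit and its bootstrap version follow from the functional delta method (van der Vaart, 1998, Theorems 20.8, 23.7 and 23.9). Differentiating (4), with $w\cdot Q(\infty)=p_K^{m-1}$, gives (6). ∎

### 4.2 Finite sample size approach

For $\xi\in(0,1)$, put
$$
\delta_n=\sqrt{\frac{\log(2^m/\xi)}{2n}} .
$$
Let $\mathcal C_n$ be the set of CDFs $F'$ of all rankers with $\|Q'-Q_n\|\le\delta_n$. Its lower and upper envelopes form a confidence band. The construction uses no knowledge of the classes.

**Theorem 4.** *For every $m\ge2$, every $j$, every $n$ and every ranker, there is an event of probability at least $1-\xi$ on which $F\in\mathcal C_n$.*

*Suppose in addition that some nonempty set of at most $m-1$ scores, each of probability at least $p_*$, has total probability $1-\eta$. Then, on the same event,*
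$$
\sup_{F'\in\mathcal C_n}\|F'-F\|_\infty\le C'(m,p_*)\,(\delta_n+\eta).
$$

*Proof.* An empirical CDF deviates from its expectation by more than $\delta$ with probability at most $2e^{-2n\delta^2}$ (Massart, 1990). Apply this, for each $\alpha$, to the variable equal to $Y_{[j]}$ if $A=\alpha$ and to $+\infty$ otherwise. A union bound gives $\|Q_n-Q\|\le\delta_n$ with probability at least $1-\xi$. On this event $F\in\mathcal C_n$.

Let $(F^0,Q^0)$ come from conditioning the ranker on the stated set of scores. Then $\|F-F^0\|_\infty\le\eta$. Every ranker in the definition of $\mathcal C_n$ satisfies $\|Q'-Q^0\|\le2\delta_n+m\eta$ on the same event. Theorem 1, applied to $(F^0,Q^0)$, completes the proof. ∎

In particular, the band has width of order $n^{-1/2}$ when $K\le m-1$, and it keeps its coverage when that condition fails.

## 5 Comparisons

### 5.1 Comparison with the original record of ties

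The moment estimator of Akbari Ghamsari et al. (2021) treats a nominee with $R=r$ as a random choice among the first $r$ order statistics of an unconditioned sample. With informative ties, this can fail even under perfect ranking.

For example, let $m=3$, let $Y$ be uniform on $(0,1)$, and let $X=\mathbb I(Y>1/2)$. Then $R$ equals $1,2,3$ with probabilities $3/8,3/8,1/4$, and $\mathbb P(Y_{[1]}\le1/2)=7/8$. Their estimator of $F(1/2)=0.5$ converges to the root in $(0,1)$ of
$$
\tfrac9{16}\{1-(1-z)^3\}+\tfrac3{16}(3z^2-2z^3)+\tfrac14z=\tfrac78 ,
$$
which is about $0.71$.

The next result describes what any method can obtain from that record. Put $S_k=p_k+\cdots+p_K$, with $S_{K+1}=0$, and $h_k=p_k/S_k$.

**Theorem 5.** *Let $m\ge2$, and suppose that only $(R,Y_{[1]})$ is observed.*

*(a) If $K\le m-1$, the $h_k$ are distinct, and the $F_k$ are linearly independent, then $F$ is identified among rankers with at most $K$ classes.*

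*(b) Suppose that the $F_k$ overlap and are not all equal. If $K\ge m+1$, then for almost every $p$, $F$ is not identified among $K$-class rankers. If two of the $h_k$ coincide, it is not identified for any $m\ge2$.*

*Proof.* Let $b(h)\in\mathbb R^m$ have coordinates $\binom mrh^{r-1}(1-h)^{m-r}$, $r=1,\ldots,m$. Then
$$
\big(\mathbb P(R=r,\,Y_{[1]}\le t)\big)_r=\sum_kF_k(t)\,g_k,\qquad g_k=S_k^mh_k\,b(h_k).
$$
The coordinates of $b$ form a basis of the polynomials of degree less than $m$. So any $m$ vectors $b(h)$ with distinct arguments are independent.

(a) The data determine the span of $b(h_1),\ldots,b(h_K)$, and a competitor with at most $K$ classes must have the same span. Since $K+1\le m$, this span contains no other $b(h)$. Hence the set $\{h_k\}$ is determined. The coefficient $S_k^mh_kF_k(t)$ of $b(h_k)$ then gives $S_k$ at $t=\infty$, and therefore $p_k=S_kh_k$ and $F_k$.

(b) The record is equivalent to the functions $w\cdot Q$ for $w$ in the $m$-dimensional space $W$ on which $w_\alpha/c_\alpha$ depends only on $\alpha_1$. Lemma 3 gives the first claim.

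If $h_k=h_l$ with $k<l$, then $g_k=(S_k/S_l)^mg_l$, whereas $p_k=(S_k/S_l)p_l$. Since $S_k>S_l$, no $w\in W$ solves (3), and Lemma 3(b) applies. ∎

For instance, take $p=(1/2,1/4,1/4)$ with overlapping, unequal class distributions. No set size $m\ge2$ identifies $F$ from the original record, whereas $m=4$ suffices with the full pattern.

### 5.2 Asymptotic comparison with SRS

It remains to ask whether the correction for ranking errors can preserve the savings of NS. Let $\sigma^2(t)=\mathbb E\psi_t^2$ and
$$
ARE(t)=F(t)\{1-F(t)\}/\sigma^2(t).
$$

As a benchmark, suppose that all $m$ scores in each set were observed. Write $\theta_k=F_k(t)$, and let $\omega_k=S_k^m-S_{k+1}^m$ be the probability that the nominee's class $X_{(1)}$ equals $k$. The likelihood then factorizes into the law of the scores and the law of $Y_{[1]}$ given its class. The efficient influence function is
$$
\frac1m\sum_{i=1}^m\{\theta_{X_i}-F(t)\}+\frac{p_{X_{(1)}}}{\omega_{X_{(1)}}}\{\mathbb I(Y_{[1]}\le t)-\theta_{X_{(1)}}\}.
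$$
The variance bound for regular estimators is therefore
$$
\sigma_0^2(t)=\frac1m\Big\{\sum_kp_k\theta_k^2-F(t)^2\Big\}+\sum_k\frac{p_k^2\theta_k(1-\theta_k)}{\omega_k}. \tag{8}
$$

Consider a screening situation, in which most units look unremarkable and the rest fall into several grades of risk.

**Theorem 6.** *Consider MinPNS in Setting I with $2\le K\le m-1$, and fix $b_1,\ldots,b_{K-1}>0$. Take rankers and points $t$, indexed by $\varepsilon\to0$, such that*

- *$x=(\varepsilon b_1,\ldots,\varepsilon b_{K-1},1)$;*
- *$F(t)/\varepsilon$ stays bounded away from zero and infinity;*
- *$\mathbb P(X=K\mid Y\le t)\to\lambda\in[0,1]$.*

*Then*
$$
ARE(t)\to\frac m{1+(m-1)\lambda}\qquad\text{and}\qquad\frac{\sigma^2(t)}{\sigma_0^2(t)}\to1 .
$$

*Proof.* Write $F=F(t)$. By assumption,
$$
\theta_K=\lambda F+o(\varepsilon),\qquad\sum_{k<K}p_k\theta_k=(1-\lambda)F+o(\varepsilon).
$$
Let $w_i$ be the weight of the pattern $(1^i,m-i)$, for $0\le i<K$. The last weight equation gives $w_0=1$. For $i\ge1$, substitute $w_i=\mathbb I(i=1)+\varepsilon^{m-i}\zeta_i$. With $b_{>k}=(b_{k+1},\ldots,b_{K-1})$, equation $k<K$ becomes
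$$
\sum_{i=1}^{K-1}\zeta_i\big\{M_{(1^{i-1})}(b_{>k})+\varepsilon^{m-i}M_{(1^{i-1},m-i)}(b_{>k})\big\}=-\sum_{l=k}^{K-1}b_l^{m-1}.
$$
At $\varepsilon=0$, the coefficient of $\zeta_i$ is nonzero exactly when $i\le K-k$. The system is therefore nonsingular, and $\zeta$ is smooth in $(\varepsilon,b)$ near $\varepsilon=0$. It follows that $w_i-\mathbb I(i=1)$ and $x_l\,\partial w_i/\partial x_l$ are $O(\varepsilon^{m-i})$ for $i\ge1$.

The pattern $(1^i,m-i)$ has probability $O(\varepsilon^i)$. Hence the coefficient of $\varphi_l$ in (6) is $O(\varepsilon^m)$. Each $\beta^l$ has probability at least a constant times $\varepsilon^{m-1}$, so (7) gives $\mathbb E\varphi_l^2=O(\varepsilon^{1-m})$. The sum over $l$ in (6) thus has second moment $O(\varepsilon^{m+1})$.

For the first term of (6), note that
$$
\mathbb P(A=(m),\,Y_{[1]}\le t)=\lambda F+o(\varepsilon),
$$
$$
\mathbb P(A=(1,m-1),\,Y_{[1]}\le t)=m(1-\lambda)F+o(\varepsilon).
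$$
On these two patterns, $w_A/c_A$ tends to $1$ and $1/m$, respectively. Their observations above $t$ contribute $O(F^2)$ to the second moment. Each pattern with $i\ge2$ contributes $O(\varepsilon^{2m-i})=o(\varepsilon)$. Since $p_K\to1$, the Cauchy–Schwarz inequality gives
$$
\sigma^2(t)=F\{\lambda+(1-\lambda)/m\}+o(\varepsilon).
$$

Finally, $\omega_k=mp_k\{1+O(\varepsilon)\}$ for $k<K$, and $\omega_K\to1$. So (8) equals $m^{-1}\sum_{k<K}p_k\theta_k+\theta_K+o(\varepsilon)$, which has the same expansion. ∎

Here $\lambda$ is the fraction of cases that the ranker regards as unremarkable, and the estimator does not need to know it. If $m=5$ and the ranker misses one case in six, the limiting efficiency is three.

Outside this regime NS can lose to SRS. The bound (8) contains the term $p_K^{2-m}\theta_K(1-\theta_K)$, which is large when the highest class is rare and contains both cases and non-cases.

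## 6 Concluding remarks

For rankers who act on a discrete score, the pattern of ties can supply the information needed to correct a nominated sample. With fewer than $m$ classes this holds without exception, and it yields root-$n$ estimation and finite sample inference. For $m\ge4$, under the conditions of Theorem 2, identification extends to exactly $2^{m-1}-1$ classes. The practical recommendation is to record all ties in each set. Class labels should be recorded as well whenever they are available.

Several limitations remain. The score must be used consistently across sets, so rankers who tie units that are merely close are not covered. Theorem 2 excludes a null set of class probabilities and bounds the number of classes of the competitor. For $m=3$ our arguments leave $K=4$ undecided, and for the original record they leave $K=m$ undecided. Theorem 6 takes $n\to\infty$ before $\varepsilon\to0$, and the variance of $\hat F$ can be large when there are many classes. A numerical study and an efficient algorithm for the band of Theorem 4 are left for future work.

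## References

Akbari Ghamsari, Z., Zamanzade, E., and Asadi, M. 2021. Statistical inference from partially nominated sets: An application to estimating the prevalence of osteoporosis among adult women. arXiv:2105.14590.

Allman, E. S., Matias, C., and Rhodes, J. A. 2009. Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics, 37, 3099–3132.

Bellingeri, C., and Penaguiao, R. 2023. Discrete signature varieties. arXiv:2303.13377.

Bohn, L. L., and Wolfe, D. A. 1994. The effect of imperfect judgment rankings on properties of procedures based on the ranked-set samples analog of the Mann–Whitney–Wilcoxon statistic. Journal of the American Statistical Association, 89, 168–176.

Boyles, R. A., and Samaniego, F. J. 1986. Estimating a distribution function based on nomination sampling. Journal of the American Statistical Association, 81, 1039–1045.

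Dell, T. R., and Clutter, J. L. 1972. Ranked set sampling theory with order statistics background. Biometrics, 28, 545–555.

Diehl, J., Ebrahimi-Fard, K., and Tapia, N. 2020. Time-warping invariants of multidimensional time series. Acta Applicandae Mathematicae, 170, 265–290.

Dümbgen, L., and Zamanzade, E. 2020. Inference on a distribution function from ranked set samples. Annals of the Institute of Statistical Mathematics, 72, 157–185.

Frey, J. 2012. Nonparametric mean estimation using partially ordered sets. Environmental and Ecological Statistics, 19, 309–326.

Gnedin, A. V. 1997. The representation of composition structures. Annals of Probability, 25, 1437–1450.

Kvam, P. H., and Samaniego, F. J. 1994. Nonparametric maximum likelihood estimation based on ranked set samples. Journal of the American Statistical Association, 89, 526–537.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 18, 1269–1283.

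McIntyre, G. A. 1952. A method for unbiased selective sampling, using ranked sets. Australian Journal of Agricultural Research, 3, 385–390.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. 2018. Identifying causal effects with proxy variables of an unmeasured confounder. Biometrika, 105, 987–993.

Ozturk, O. 2011. Sampling from partially rank-ordered sets. Environmental and Ecological Statistics, 18, 757–779.

Presnell, B., and Bohn, L. L. 1999. U-statistics and imperfect ranking in ranked set sampling. Journal of Nonparametric Statistics, 10, 111–126.

Schmidt, R. O. 1986. Multiple emitter location and signal parameter estimation. IEEE Transactions on Antennas and Propagation, 34, 276–280.

Stokes, S. L., and Sager, T. W. 1988. Characterization of a ranked-set sample with application to estimating distribution functions. Journal of the American Statistical Association, 83, 374–381.

van den Dries, L. 1998. Tame Topology and O-minimal Structures. Cambridge University Press.

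van der Vaart, A. W. 1998. Asymptotic Statistics. Cambridge University Press.

Willemain, T. R. 1980. Estimating the population median by nomination sampling. Journal of the American Statistical Association, 75, 908–911.

Zamanzade, E., and Wang, X. 2018. Proportion estimation in ranked set sampling in the presence of tie information. Computational Statistics, 33, 1349–1366.
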